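# Battery Scaling Laws for Wireless Powered Networks With a Single Energy Beam

Claude

*Autonomous unpublished manuscript*

***Abstract*—An access point (AP) that radiates a single tone forms one energy beam per frame, so it reaches the multi-beam energy harvesting region only on average. The batteries of the nodes must absorb the difference. In this paper, we ask how large these batteries have to be when the AP is given no extra power. We consider $N$ nodes with linear harvesters and known channels, each consuming at most one unit of energy per frame, and we take the worst case over channels, loads, and array sizes. For constant channels and constant loads, we prove that the required capacity is $\Theta(N^{1/4})$. For constant channels and time-varying loads, it is $N^{1/3}$ up to logarithmic factors. If the channels also vary, it is $N^{1/2}$ up to logarithmic factors. The last two upper bounds are achieved by randomized online algorithms, for inputs that do not react to their random choices, and the logarithms involve the time horizon and the outage probability. The lower bounds hold even if the AP knows the future. In the first two cases, time sharing of eigenbeams guarantees only $O(N^{1/2})$.**

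***Index Terms*—Wireless powered communication networks, energy beamforming, battery capacity, discrepancy, semidefinite rank reduction.**

## I. INTRODUCTION

In a wireless powered communication network (WPCN), an access point (AP) with an antenna array charges low-power nodes by radio. Energy beamforming for such a network is usually designed by optimizing a transmit covariance matrix [2], [3]. When the nodes are numerous, the optimal matrix generally has rank above one and describes several simultaneous beams.

Choi and Kim [1] have studied a simpler AP, a phased array that sends one tone and hence one beam per frame. They define the energy harvesting region through covariance matrices and approach its optimal point by steering the beam according to the energy queues. Their guarantee needs sufficiently large batteries. This raises a question about the architecture itself. *How much storage is needed for one beam per frame to support everything that a multi-beam AP of the same power supports?*

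Existing results on single-beam transmission concern average power. A fixed beam can lose a factor of order $N$ in power, where $N$ is the number of nodes [4]. Time sharing of the eigenbeams of the optimal covariance matrix loses nothing [5], and randomly varying beams have been used for multicasting [6]. Since some optimal matrix has rank at most $\sqrt N$ [7], time sharing needs a battery holding $O(\sqrt N)$ frames of consumption. To our knowledge, this is the best bound that follows from earlier work. Approximate rank reduction [8], whose sharp form is due to Jain [9], shortens the cycle. However, it leaves a relative error that must be paid for in power.

In this paper, we show that the answer is governed by three different exponents. In the following table, $L=\log(3NT/\delta)$, where $T$ is the horizon and $\delta$ is the allowed probability of any outage. Absolute constants are omitted.

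| Case | Channels | Loads | Necessary in the worst case | Sufficient |
|---|---|---|---|---|
| 1 | constant | constant | $N^{1/4}$ | $N^{1/4}$, with no outage ever |
| 2 | constant | varying | $(N/\log N)^{1/3}$ | $N^{1/3}L$, online |
| 3 | varying | varying | $N^{1/2}$ | $N^{1/2}L^{3/2}$, online |

The exponents can be understood by counting. Replacing a covariance matrix by $m$ beams causes an error of about $\sqrt m$ at each node and offers about $m^2$ degrees of freedom. About $N/m^2$ such blocks are needed before the errors at $N$ nodes can be cancelled, and by then the error is $\sqrt{N/m}$. Constant loads allow $m=\sqrt N$. Varying loads charge $m$ units of storage for a block of length $m$, so the best choice is $m=N^{1/3}$. Channels that change in every frame allow only $m=1$.

In related work, scheduling with a small cumulative error is known as the chairman assignment problem [10]. There the choices form a given finite set, whereas here they are all rank-one matrices. Our splitting lemma is a variant of the rank-halving step of [9], which builds on partial coloring [11], [12]. We need to keep both halves, each with nearly half the rank. Our online algorithm takes its linear feedback and its Gaussian comparison from the self-balancing walk of Alweiss, Liu, and Sawhney [13]. The square root in Case 3 is the familiar rate of that setting. The main contributions are the fourth-root and cube-root laws.

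Section II gives the system model. Section III treats constant loads, and Section IV treats the time-varying cases. Section V compares the results with existing schedules, and Section VI concludes the paper.

## II. SYSTEM MODEL

We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. Logarithms are natural unless a base is shown, $\|\cdot\|$ is the Euclidean or spectral norm, and $[x]^+=\max\{x,0\}$.

### A. RF Energy Transmission Model

The AP has $K$ antennas, and each of the $N$ nodes has one. In frame $t$, the AP sends a beamforming vector $w_t\in\mathbb C^K$ with power $\|w_t\|^2$. Node $n$ harvests

$$R_{t,n}=w_t^HG_{t,n}w_t,\qquad G_{t,n}=g_{t,n}g_{t,n}^H. \tag{1}$$

The harvesting efficiency and the frame duration are absorbed in the channel vector $g_{t,n}$, which the AP knows at frame $t$. Following [1], the energy harvesting region is

$$\Theta_t(P)=\{(\operatorname{tr}G_{t,n}S)_{n=1}^N : S\succeq0,\ \operatorname{tr}S=P\}. \tag{2}$$

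### B. Energy Queue Model

Node $n$ consumes a load $C_{t,n}\in[0,1]$ in frame $t$. In [1], only the scheduled node consumes energy. Here all nodes may do so, as happens when they sense continuously or when a frame contains a full round of uplink slots. Each battery has capacity $\phi$, starts full, and evolves as

$$B_{t+1,n}=\min\{B_{t,n}-C_{t,n}+R_{t,n},\ \phi\}. \tag{3}$$

An *outage* occurs if $B_{t,n}<C_{t,n}$. We define the *deficit* of a schedule as

$$\mathcal D=\max_n\ \sup_{\mathcal I}\ \sum_{t\in\mathcal I}(C_{t,n}-R_{t,n}), \tag{4}$$

where $\mathcal I$ ranges over intervals of frames, including the empty one. By (3), $\phi-B_{t+1,n}$ is the largest such sum over intervals ending at $t$. Therefore, $\phi\ge\mathcal D+1$ is sufficient to avoid outage, and $\phi\ge\mathcal D$ is necessary.

### C. Battery Capacity Problem

An *instance* is a sequence of channels and loads. It is arbitrary, but it does not depend on the random choices of the AP. We call it *admissible* if, in every frame, the load vector is componentwise at most some point of $\Theta_t(P)$. A multi-beam AP of power $P$ serves every admissible instance with $\phi=1$.

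Our schedules satisfy $\|w_t\|^2\le P$ in every frame. Our lower bounds allow more freedom. We say that an admissible instance *forces capacity* $\psi$ if it has a period $T_0\le N$ and the following holds for every schedule, causal or not. If $\phi<\psi$, an outage occurs by the end of any period in which the total radiated energy is at most

$$(T_0+\sqrt{T_0}/48)\,P. \tag{5}$$

Under the per-frame power limit, the outage then occurs within $N$ frames. If only the long-run average power is limited to $P$, it occurs eventually.

## III. BATTERY CAPACITY FOR CONSTANT LOADS

### A. From Covariance Matrices to Beams

For a load vector $(C_n)$, we consider the problem

$$\text{minimize }\operatorname{tr}S\quad\text{subject to}\quad \operatorname{tr}G_nS\ge C_n\ \text{ for all } n,\quad S\succeq0. \tag{6}$$

When feasible, it has an optimal solution of rank at most $\sqrt N$ [7]. We always select such a solution by a fixed deterministic rule.

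**Lemma 1:** If $M\succeq0$ has rank at most $q$, then $M=\sum_{t=1}^qw_tw_t^H$ for some vectors with $\|w_t\|^2=\operatorname{tr}M/q$.

*Proof:* Write $M=\sum_{k=1}^qu_ku_k^H$ with orthogonal, possibly zero, vectors $u_k$. Take $w_t=q^{-1/2}\sum_ke^{2\pi\mathrm ikt/q}u_k$. ∎

### B. Covariance Splitting

Lemma 1 delivers the right total energy but does not control when each node receives it. To control the timing, we repeatedly divide a covariance matrix between the two halves of its time interval.

**Lemma 2:** Let $M\succeq0$ have rank at most $r$, and let $k\ge3$. Then $M=M_++M_-$, where $M_\pm\succeq0$ have equal traces and ranks at most $r/2+k$, and for all $n$,

$$|\operatorname{tr}G_n(M_+-M_-)|\le\Delta\operatorname{tr}G_nM,\qquad \Delta=\frac2k\sqrt{r\log(e+8N/k^2)}. \tag{7}$$

*Proof:* See Appendix A.

### C. Converse Analysis

The next lemma gives the lower bounds for both Case 1 and Case 2.

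**Lemma 3:** There is an absolute constant $c_1\ge 2$ with the following property. Let $1\le J\le m$ be integers with $N\ge c_1Jm^2\log(2J)$. Then some admissible instance with $K=2Jm$ and constant channels forces a capacity $\gtrsim\sqrt{Jm}$. Its period consists of $J$ windows of $m$ frames, and the loads are constant in each window.

*Proof:* See Appendix B.

### D. Fourth-Root Law

**Theorem 1:** Suppose that the channels and the loads are constant.

(a) Every admissible instance has a periodic schedule with $\|w_t\|^2\le P$ and $\mathcal D\lesssim N^{1/4}$ over the infinite horizon.

(b) For every $N$, some admissible instance forces a capacity $\gtrsim N^{1/4}$.

*Proof:* See Appendix C.

## IV. VIRTUAL QUEUE-BASED ONLINE ALGORITHM

### A. Randomized Beamforming With Feedback

We first give a procedure that replaces a covariance matrix $V_sV_s^H$ by one beam of the same power in each step $s$. It keeps a virtual queue $z_s\in\mathbb R^N$, with $z_0=0$, that records the accumulated shortfall of each node. As in [1], it forms a sum of channel matrices weighted by the queues. That sum is used here to perturb the covariance of a random beam.

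**Algorithm 1.** Rounding step $s$, with gain $\theta>0$

*Input:* $V_s\in\mathbb C^{K\times r_s}$ and $\tilde G_{s,1},\dots,\tilde G_{s,N}\succeq0$. If $V_s=0$, return $v_s=0$ and keep the queue unchanged.

1. Set $A_{s,n}=V_s^H\tilde G_{s,n}V_s$ and $O_s=V_s^HV_s/\|V_s^HV_s\|_F$.
2. Set $\hat A_{s,n}=A_{s,n}-\operatorname{tr}(A_{s,n}O_s)\,O_s$.
3. Set $F_s=\theta\sum_nz_{s-1,n}\hat A_{s,n}$. If $\|F_s\|>1$, reset $F_s$ to $0$.
4. Choose a square matrix $U_s$ with $U_sU_s^H=I+F_s$ such that $U_s^HV_s^HV_sU_s$ is diagonal.
5. Draw $\zeta_s$ with independent entries uniform on the unit circle. Set $v_s=V_sU_s\zeta_s$.
6. Set $z_{s,n}=z_{s-1,n}+\operatorname{tr}A_{s,n}-v_s^H\tilde G_{s,n}v_s$, and return $v_s$.

In line 4, we can take $(I+F_s)^{1/2}$ times a suitable unitary matrix.

**Lemma 4:** Suppose that the inputs of at most $T$ steps are fixed in advance and satisfy

$$r_s\le N,\qquad \operatorname{tr}A_{s,n}\le2,\qquad \Big\|\sum_nA_{s,n}\Big\|\le\Lambda. \tag{8}$$

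Let $0<\delta<1$, $L=\log(3NT/\delta)$, and $\theta=\kappa/(\Lambda L^2)$, where $\kappa\le1/2$ is a small absolute constant. Then $\|v_s\|^2=\|V_s\|_F^2$ always holds. With probability at least $1-\delta$,

$$\max_s\|z_s\|_\infty\lesssim\sqrt{\Lambda L^3}. \tag{9}$$

*Proof:* See Appendix D.

### B. Batching Over Constant Channels

Applied frame by frame, Lemma 4 gives $\Lambda=N$. When the channels are constant, we can reduce $\Lambda$ by collecting the loads of $2m$ frames. The $m$ directions that affect the nodes most are sent exactly, and only the remaining ones are randomized. The AP is silent during the first batch.

**Algorithm 2.** Calculating the beams at the end of a batch of $2m$ frames

1. Let $\bar C_n$ be the total load of node $n$ in the batch. Solve (6) for these loads to obtain $S$.
2. Set $\tilde G_n=\bar C_nG_n/\operatorname{tr}(G_nS)$, with $\tilde G_n=0$ if $\bar C_n=0$.
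3. Factor $S=YY^H$, where $Y$ has $\operatorname{rank}S$ columns, so that $Y^H(\sum_n\tilde G_n)Y$ is diagonal with nonincreasing entries.
4. Let $Y_1$ consist of the first $m$ columns, or all columns if there are fewer. Let $V$ be the remaining columns divided by $\sqrt m$.
5. Run $m$ steps of Algorithm 1 with input $V,(\tilde G_n)$ and $\Lambda=2N/m$, keeping the virtual queue from earlier batches. Let $M$ be $Y_1Y_1^H$ plus the sum of the $m$ matrices $v_sv_s^H$.
6. Send $M$ during the next batch by using Lemma 1 with $q=2m$.

### C. Performance Analysis

In both theorems below, $T\ge1$, $0<\delta<1$, and $L=\log(3NT/\delta)$.

**Theorem 2:** Suppose that the channels are constant and the loads may vary.

(a) On every admissible instance, Algorithm 2 with $m=\lceil N^{1/3}L\rceil$ uses only past loads and satisfies $\|w_t\|^2\le P$. With probability at least $1-\delta$, its deficit over $T$ frames is $\lesssim N^{1/3}L$.

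(b) For every $N\ge2$, some admissible instance forces a capacity $\gtrsim(N/\log N)^{1/3}$.

*Proof:* See Appendix E.

**Theorem 3:** Suppose that the channels and the loads may vary in every frame.

(a) There is an algorithm that uses only current and past channels and loads and satisfies $\|w_t\|^2\le P$ on every admissible instance. With probability at least $1-\delta$, its deficit over $T$ frames is $\lesssim N^{1/2}L^{3/2}$.

(b) For every $N$, some admissible instance with $K=2$ and constant loads forces a capacity $\gtrsim N^{1/2}$.

*Proof:* See Appendix F.

If $T$ and $1/\delta$ are polynomial in $N$, then $L\lesssim\log N$. Thus, knowledge of the future can improve the worst-case capacity by at most logarithmic factors. The instances for Theorems 1(b) and 2(b) use arrays that grow with $N$. This is unavoidable, since batches of $K$ frames and Lemma 1 give $\mathcal D\lesssim K$ for constant channels.

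## V. COMPARISON WITH EXISTING SCHEDULES

We give two examples with constant channels and loads. Let $e_k$ denote the $k$th coordinate vector.

The first example shows that time sharing of eigenbeams can require a capacity of order $\sqrt N$. Take the channels $e_k$ and $e_k+\omega e_l$, for $k<l$ and $\omega^3=1$, so that $N=K+3K(K-1)/2$. Let $S$ be diagonal with distinct entries in $[1/4,1/2]$, and set $C_n=\operatorname{tr}G_nS$ and $P=\operatorname{tr}S$. The matrices $G_n$ span the Hermitian matrices and sum to a multiple of $I$. Hence $S$ is the unique solution of (6), and its eigenbeams are the $e_k$. Any sequence of eigenbeams gives nothing to some node $e_k$ during the first $K-1$ frames. Its deficit is at least $(K-1)/4\gtrsim\sqrt N$, whereas Theorem 1 gives $O(N^{1/4})$.

The second example concerns the rule of [1], which sends a principal eigenvector of $\sum_n(\phi-B_{t,n})G_n$. Take $K=P=N$, $g_n=e_n$, and unit loads. The weighted sum is diagonal. If ties are resolved in favor of coordinate vectors, one node is served per frame, and the deficit is at least $N-1$. The constant beam $(1,\dots,1)^T$ has zero deficit. Therefore, a rule that is asymptotically optimal in average power can be far from optimal in storage.

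## VI. CONCLUSION

We have determined how the worst-case battery capacity scales when a single beam per frame must support the full energy harvesting region. It is of order $N^{1/4}$ for constant channels and loads. Up to logarithmic factors in the network size, the horizon, and the outage probability, it is $N^{1/3}$ for varying loads and $N^{1/2}$ for varying channels.

We have not closed the logarithmic gaps in the last two laws. Our online guarantees also do not cover loads that react to the random beams, and the exponent for such loads over constant channels remains open.

## APPENDIX A
## PROOF OF LEMMA 2

We may assume that $r=\operatorname{rank}M\ge1$. Write $M=VV^H$, where $V$ has $r$ columns. Let $A_n=V^HG_nV/\operatorname{tr}(G_nM)$, with $A_n=0$ if the denominator vanishes. Then $\|A_n\|_F\le\operatorname{tr}A_n\le1$. Set

$$\lambda=\log(e+8N/k^2),\qquad\gamma=\lambda/r,\qquad\beta=k\sqrt\gamma,$$

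so that $\beta\Delta=2\lambda$. Consider the compact set of Hermitian $r\times r$ matrices $X$ such that

$$\|X\|\le1,\quad\operatorname{tr}X=\operatorname{tr}(V^HVX)=0,\quad|\operatorname{tr}A_nX|\le\Delta\ \text{ for all }n.$$

On this set, let $X$ maximize

$$\Psi(X)=\gamma\|X\|_F^2-\log\sum_n\cosh(\beta\operatorname{tr}A_nX).$$

From $\Psi(X)\ge\Psi(0)$ and $\|X\|_F^2\le r$, we have $\sum_n\cosh(\beta\operatorname{tr}A_nX)\le Ne^\lambda$. An index with $|\operatorname{tr}A_nX|=\Delta$ contributes at least $e^{2\lambda}/2$ to this sum. Hence there are at most $2Ne^{-\lambda}\le k^2/4$ such tight indices.

Let $f$ be the number of eigenvalues of $X$ in $(-1,1)$. Let $\mathcal Y$ be the real space of Hermitian matrices supported on the span of the corresponding eigenvectors and orthogonal to $I$, to $V^HV$, and to every tight $A_n$. Then $\dim\mathcal Y\ge f^2-2-k^2/4$.

For $Y\in\mathcal Y$, the matrix $X+sY$ is feasible for small $|s|$. The second derivative of $\Psi$ in this direction is therefore nonpositive, which gives

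$$2\gamma\|Y\|_F^2\le\beta^2\sum_np_n(\operatorname{tr}A_nY)^2.$$

Here $(p_n)$ is the probability vector proportional to $\cosh(\beta\operatorname{tr}A_nX)$. Summing over an orthonormal basis of $\mathcal Y$ yields $\dim\mathcal Y\le\beta^2/(2\gamma)=k^2/2$. Thus $f^2\le2+3k^2/4\le k^2$.

Since $\operatorname{tr}X=0$, the multiplicities of the eigenvalues $1$ and $-1$ differ by at most $f$. They sum to $r-f$, so each is at most $r/2$. The matrices $M_\pm=V(I\pm X)V^H/2$ therefore have rank at most $r/2+k$. The other claims follow from the constraints on $X$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

By scaling the channels, we assume $P=1$. In this proof, $T=Jm$ is the period. Divide the $K=2T$ antennas into $J$ groups of size $d=2m$, and let $\Pi_j$ be the coordinate projection onto group $j$. Let $j(t)$ be the window containing frame $t$. A node with channel $g$ is given the load

$$g^H(\Pi_{j(t)}/d)\,g.$$

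These loads lie in the region (2). We will rescale at the end so that they are at most one. Consider a schedule for one period that satisfies (5) and has $\mathcal D<\sqrt T/32$. We will derive a contradiction.

*1) Guard nodes.* For each $j<J$, we add two families of nodes. Their channels are the discrete Fourier vectors, with unit-modulus entries, supported on the first $j$ groups and on the last $J-j$ groups, respectively. This uses $(J-1)K\le2Jm^2$ nodes.

Each node of the first family has load one during the first $j$ windows. The average energy that this family harvests from $w$ is $\|\Pi_{\le j}w\|^2$, where $\Pi_{\le j}=\sum_{i\le j}\Pi_i$. Applying the deficit bound to both families, we have

$$\sum_{t\le jm}\|\Pi_{\le j}w_t\|^2+\sum_{t>jm}\|\Pi_{>j}w_t\|^2\ge T-\sqrt T/16.$$

By (5), the rest of the energy is at most $\sqrt T/12\le m/12$. Summing this bound over $j<J$ gives $\sum_{t,i}|i-j(t)|\,\|\Pi_iw_t\|^2\le T/12$. Hence

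$$\sum_tw_t^H\Omega_{j(t)}w_t\le2T,\qquad\Omega_j=\sum_i(1+|i-j|)\Pi_i. \tag{10}$$

Let $\mathcal W$ be the set of all schedules satisfying (5) and (10).

*2) Test nodes.* We add $N_0=\lceil c_2Jm^2\log(2J)\rceil$ nodes with independent channels $g_n\sim\mathcal{CN}(0,I)$, where $c_2\ge3$ is chosen below. Over the period, the load minus the harvest of a node with channel $g$ is $g^HDg$, where

$$D=I/2-\sum_tw_tw_t^H.$$

The eigenvalue $1/2$ has multiplicity at least $T$, so $\|D\|_F\ge\sqrt T/2$. In addition, $\operatorname{tr}D\ge-\sqrt T/48$.

For fixed $D$ and Gaussian $g$, the variable $\xi=g^HDg-\operatorname{tr}D$ is a weighted sum of independent centered exponential variables. It satisfies $\mathbb E\xi^2=\|D\|_F^2$ and $\mathbb E\xi^4\le9\|D\|_F^4$. Hölder's inequality gives $\mathbb E[\xi]^+=\mathbb E|\xi|/2\ge\|D\|_F/6$. Therefore,

$$\mathbb E[g^HDg]^+\ge\sqrt T/16. \tag{11}$$

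*3) Uniformity over schedules.* We use symmetrization and contraction, in the manner of the small-ball method [14]. Define

$$\Xi=\sup_{\mathcal W}\Big|\frac1{N_0}\sum_n[g_n^HDg_n]^+-\mathbb E[g^HDg]^+\Big|,\qquad Z=\frac1{N_0}\sum_n\epsilon_ng_ng_n^H,$$

where the $\epsilon_n$ are independent random signs. Since $[\cdot]^+$ is 1-Lipschitz and vanishes at zero, symmetrization and the contraction principle [15, Lemma 6.3 and Theorem 4.12] give $\mathbb E\Xi\le4\,\mathbb E\sup_{\mathcal W}|\operatorname{tr}ZD|$. From (10),

$$\mathbb E\Xi\le2\,\mathbb E|\operatorname{tr}Z|+8T\,\mathbb E\max_j\|\Omega_j^{-1/2}Z\Omega_j^{-1/2}\|. \tag{12}$$

A second-moment bound gives $\mathbb E|\operatorname{tr}Z|\lesssim T/\sqrt{N_0}$.

To bound the other term, let $Z'$ be the principal submatrix of $Z$ on an interval of groups containing $k$ antennas. Note that $2m\le k\le N_0$. For a unit vector $v$, the quantity $v^HZ'v$ is an average of $N_0$ independent exponential variables with random signs. Bernstein's inequality and a $1/4$-net of size $9^{2k}$ give an absolute constant $c$ such that

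$$\Pr\{\|Z'\|>cu\sqrt{k/N_0}\}\le e^{-uk}\qquad\text{for all }u\ge1.$$

There are at most $J^2\le e^m$ intervals. Hence the maximum $\rho$ of $\|Z'\|/\sqrt{k/N_0}$ over all intervals satisfies $\mathbb E\rho\lesssim1$.

Fix $j$, and place group $i$ in class $a$ if $2^a\le1+|i-j|<2^{a+1}$. Classes $a$ and $b$ lie in an interval of at most $2^{\max(a,b)+2}$ groups. Therefore, block $(a,b)$ of $\Omega_j^{-1/2}Z\Omega_j^{-1/2}$ has norm at most

$$2\rho\,2^{-\min(a,b)/2}\sqrt{d/N_0}.$$

The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Since $0\le a,b\le\log_2J$, the whole matrix has norm $\lesssim\rho\sqrt{m\log(2J)/N_0}$. Substituting into (12), we obtain $\mathbb E\Xi\lesssim\sqrt{T/c_2}$. We fix $c_2$ so large that $\Xi\le\sqrt T/32$ with probability at least $3/4$.

*4) Choice of the instance.* A test load exceeds $c_3$ in a given window with probability at most $(2e^{-c_3/2})^{2m}$. The number $N_0J$ of such events is bounded by a fixed polynomial in $m$. Thus, for a large absolute constant $c_3\ge1$, all loads are at most $c_3$ with probability at least $1/2$.

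Fix channels for which both events hold. Our schedule belongs to $\mathcal W$, so (11) shows that some test node has deficit at least $\sqrt T/32$. This is the desired contradiction. Finally, we divide all loads and all matrices $G_n$ by $c_3$, and add idle nodes to reach $N$. The resulting instance forces capacity $\sqrt T/(32c_3)$. ∎

## APPENDIX C
## PROOF OF THEOREM 1

(a) Let $b=2^h$ be the smallest power of two with $b^4\ge N$. The solution $S$ of (6) has $\operatorname{tr}S\le P$ and rank at most $b^2$. Define

$$\tau_j=40b^22^{-j},\qquad k_j=3b^22^{-5j/4}.$$

Assign the matrix $\tau_0S$ to a period of $\tau_0$ frames, and call it the piece of level zero. For $j=0,\dots,h-1$, split every level-$j$ piece by Lemma 2 with $k=k_j\ge3$. Assign its two parts to the two halves of its interval.

The ranks at level $j$ are at most $r_j$, where $r_0=b^2$ and $r_{j+1}=r_j/2+k_j$. Thus

$$2^jr_j\le b^2\Big(1+6\sum_{i\ge0}2^{-i/4}\Big)\le40b^2,$$

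that is, $r_j\le\tau_j$. Every level-$h$ piece has trace $\tau_h\operatorname{tr}S$. By Lemma 1, it can be sent in its $\tau_h=40b$ frames with power $\operatorname{tr}S$ in each.

Since $\log(e+8N/k_j^2)\le2(j+1)$, the error (7) at level $j$ satisfies

$$\Delta_j\le6\sqrt{j+1}\;2^{3j/4}/b.$$

In particular, $\sum_{j<h}\Delta_j\lesssim1$ because $b\ge2^j$.

Fix a node with $C_n>0$, and let $\ell(M)=\operatorname{tr}G_nM/\operatorname{tr}G_nS$. Every level-$j$ piece satisfies $\ell(M)\le\tau_j\prod_{i<j}(1+\Delta_i)\lesssim\tau_j$. Let $f_j$ be the continuous function that starts at zero and increases linearly by $\ell(M)$ across the interval of each level-$j$ piece $M$. Then $f_0(t)=t$.

The functions $f_j$ and $f_{j+1}$ agree at the endpoints of the level-$j$ intervals. Their largest difference is at a midpoint, so

$$\|f_{j+1}-f_j\|_\infty\lesssim\Delta_j\tau_j\lesssim b\sqrt{j+1}\;2^{-j/4}.$$

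These bounds sum to $O(b)$. The true cumulative value $f(t)=\sum_{s\le t}\ell(w_sw_s^H)$ differs from $f_h(t)$ by at most the value of $\ell$ on one level-$h$ piece, which is also $O(b)$. Hence $|f(t)-t|\lesssim b$ throughout the period.

Since $f(\tau_0)=\tau_0$, the same bound holds for all $t$ when the schedule is repeated. Finally, $R_{t,n}\ge C_n\ell(w_tw_t^H)$ and $C_n\le1$, so $\mathcal D\lesssim b<2N^{1/4}$.

(b) Apply Lemma 3 with $J=1$ and the largest permitted $m$, which is of order $\sqrt N$. For bounded $N$, the claim holds because a unit load already forces capacity one. ∎

## APPENDIX D
## PROOF OF LEMMA 4

We use two published inequalities.

* If $Y$ is a $d_1\times d_2$ matrix whose real and imaginary parts are jointly centered Gaussian, then integrating the tail bound for matrix Gaussian series [16] gives, for $q\ge1$,

$$(\mathbb E\|Y\|^q)^{1/q}\lesssim\sqrt{q+\log(d_1+d_2)}\ \max\{\|\mathbb EYY^H\|,\|\mathbb EY^HY\|\}^{1/2}. \tag{13}$$

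* If $Y_s\succeq0$ are independent $N\times N$ matrices, then [17, Theorem A.1] gives, for $q\ge1$,

$$\Big(\mathbb E\Big\|\sum_sY_s\Big\|^q\Big)^{1/q}\lesssim\Big\|\sum_s\mathbb EY_s\Big\|+(q+\log(3N))\big(\mathbb E\max_s\|Y_s\|^q\big)^{1/q}. \tag{14}$$

Steps with $V_s=0$ have no effect and are omitted.

*1) Power and queue dynamics.* We have $\operatorname{tr}(O_sF_s)=0$. By lines 4 and 5 of Algorithm 1,

$$\|v_s\|^2=\operatorname{tr}(V_s^HV_s(I+F_s))=\|V_s\|_F^2.$$

Define $W_s=U_s(\zeta_s\zeta_s^H-I)U_s^H$, which is also orthogonal to $O_s$. Let $\mathcal A_s(W)=(\operatorname{tr}\hat A_{s,n}W)_n$, and let $\Gamma_s$ be the real Gram matrix of the $\hat A_{s,n}$. The increment of $z_{s,n}$ is $-\operatorname{tr}A_{s,n}(F_s+W_s)$, and $A_{s,n}$ may be replaced by $\hat A_{s,n}$ in this expression. If there is no reset in line 3, we therefore have

$$z_s=(I-\theta\Gamma_s)z_{s-1}-\mathcal A_s(W_s). \tag{15}$$

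Let $\tilde z_s$ follow (15) in every step, starting from zero and using the actual matrices $W_s$. Then $\tilde z$ and $z$ agree until the first reset, and

$$\tilde z_t=-\sum_{s\le t}\Phi_{t,s}\mathcal A_s(W_s),\qquad\Phi_{t,s}=(I-\theta\Gamma_t)\cdots(I-\theta\Gamma_{s+1}). \tag{16}$$

The matrices $\Phi_{t,s}$ are deterministic, with $\Phi_{t,t}=I$.

*2) Deterministic bounds.* By (8), the Gram matrix of the $A_{s,n}$ has nonnegative entries and row sums at most $2\Lambda$. It equals $\Gamma_s+aa^T$, where $a_n=\operatorname{tr}A_{s,n}O_s$. Hence $\|\Gamma_s\|\le2\Lambda$ and $\|a\|^2\le2\Lambda$. Since $A_{s,n}^2\preceq2A_{s,n}$,

$$\sum_n\hat A_{s,n}^2\preceq2\sum_nA_{s,n}^2+2\|a\|^2O_s^2\preceq8\Lambda I. \tag{17}$$

Moreover, $0\preceq\theta\Gamma_s\preceq I$. This implies $\|\Phi_{t,s}\|\le1$ and $\theta\Gamma_s\preceq I-(I-\theta\Gamma_s)^2$. A telescoping sum gives

$$\sum_{s\le t}\Phi_{t,s}\Gamma_s\Phi_{t,s}^T\preceq\theta^{-1}I. \tag{18}$$

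*3) Removing the dependence on the past.* Write $X\le_{\rm cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex $\varphi$. Condition on the steps before $s$, and let $Q=I+F_s\preceq2I$.

We can realize $\zeta_s$ as the vector of phases of $\gamma\sim\mathcal{CN}(0,I)$. Then $\mathbb E[\gamma\gamma^H-I\mid\zeta_s]=(\pi/4)(\zeta_s\zeta_s^H-I)$. Let $\xi,\xi'$ be independent $\mathcal{CN}(0,Q)$ vectors. Jensen's inequality gives

$$W_s\le_{\rm cx}\tfrac4\pi(\xi\xi^H-Q)\le_{\rm cx}\tfrac4\pi(\xi\xi^H-\xi'\xi'^H)=\tfrac4\pi(xy^H+yx^H),$$

where $x=(\xi+\xi')/\sqrt2$ and $y=(\xi-\xi')/\sqrt2$ are independent $\mathcal{CN}(0,Q)$ vectors. Adding independent $\mathcal{CN}(0,2I-Q)$ vectors to $x$ and $y$, and applying Jensen's inequality again, we obtain

$$W_s\le_{\rm cx}\tfrac8\pi(x_sy_s^H+y_sx_s^H),$$

where $x_s,y_s$ are independent $\mathcal{CN}(0,I)$ vectors. The right side is symmetric, and its law does not depend on the past. We replace the terms of (16) one at a time, from $s=t$ down to $s=1$, and conclude that

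$$\tilde z_t\le_{\rm cx}\tfrac8\pi z_t',\qquad z_t'=\sum_{s\le t}\Phi_{t,s}\mathcal A_s(x_sy_s^H+y_sx_s^H), \tag{19}$$

with all the Gaussian vectors independent.

*4) Moment bounds.* Given the vectors $x_s$, the vector $z_t'$ is centered Gaussian with covariance

$$\Sigma=2\sum_{s\le t}\Phi_{t,s}\operatorname{Re}(X_s^HX_s)\Phi_{t,s}^T,\qquad X_s=[\hat A_{s,1}x_s,\dots,\hat A_{s,N}x_s].$$

We have $\mathbb EX_s^HX_s=\Gamma_s$ and $\mathbb EX_sX_s^H=\sum_n\hat A_{s,n}^2$. From (13), (17), and $T^{1/L}\le e$, it follows that $(\mathbb E\max_s\|X_s\|^{2L})^{1/L}\lesssim\Lambda L$. Then (14) and (18) give

$$(\mathbb E\|\Sigma\|^L)^{1/L}\lesssim\theta^{-1}+\Lambda L^2\lesssim\theta^{-1}.$$

The constants here do not depend on $\kappa$.

Let $D_1,\dots,D_N$ be fixed Hermitian matrices of size at most $N$, and let $\sigma^2=\|\sum_nD_n^2\|$. Given the $x_s$, the matrix $\sum_nz'_{t,n}D_n$ is Gaussian, and its expected square has norm at most $\|\Sigma\|\sigma^2$. We apply (13) with $q=2L$, average over the $x_s$, and use (19). Markov's inequality then gives an absolute constant $c$ such that

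$$\Pr\Big\{\Big\|\sum_n\tilde z_{t,n}D_n\Big\|>c\,\sigma\sqrt{L/\theta}\Big\}\le e^{-2L}. \tag{20}$$

We use (20) with $D_n=\hat A_{t+1,n}$ and with $D_n=e_ne_n^T$, for every $t$. With probability at least $1-2Te^{-2L}\ge1-\delta$, all these bounds hold. The first choice gives

$$\theta\Big\|\sum_n\tilde z_{t,n}\hat A_{t+1,n}\Big\|\le c\sqrt{8\kappa/L}\le1$$

for sufficiently small $\kappa$. By induction, no reset occurs and $z=\tilde z$. The second choice gives $\|z_t\|_\infty\le c\sqrt{L/\theta}$, which is (9). ∎

## APPENDIX E
## PROOF OF THEOREM 2

(a) Summing the covariance matrices that witness admissibility shows that the solution $S$ of each batch has $\operatorname{tr}S\le2mP$. By construction, $\tilde G_n\preceq G_n$ and $\operatorname{tr}\tilde G_nS=\bar C_n\le2m$.

The diagonal matrix in line 3 of Algorithm 2 has trace at most $2mN$. Its entries after the first $m$ are therefore at most $2N$. Consequently, $V$ satisfies (8) with $\Lambda=2N/m$. The inputs of Algorithm 1 depend only on the instance, and there are at most $T$ steps, so Lemma 4 applies.

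The matrix $M$ has rank at most $2m$ and trace $\operatorname{tr}S$. Thus line 6 uses power at most $P$ in each frame. During the $m$ rounding steps of a batch, component $n$ of the virtual queue changes by

$$\bar C_n-\operatorname{tr}\tilde G_nM\ \ge\ \bar C_n-\operatorname{tr}G_nM.$$

The right side is the load of that batch minus the harvest of the next batch.

Now consider any interval of frames. Match each complete batch in it, except the last, with the following batch. The matched terms sum to at most $2\max_s\|z_s\|_\infty$. The unmatched loads come from at most $6m$ frames. With probability at least $1-\delta$, we have

$$\mathcal D\lesssim m+\sqrt{NL^3/m}\lesssim N^{1/3}L.$$

(b) Apply Lemma 3 with $J=m$ and the largest $m$ such that $c_1m^3\log(2m)\le N$. The forced capacity is $\gtrsim m\gtrsim(N/\log N)^{1/3}$. For bounded $N$, a unit load suffices as before. ∎

## APPENDIX F
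## PROOF OF THEOREM 3

(a) In frame $t$, solve (6) for the current channels and loads, and write the solution as $V_tV_t^H$ with at most $N$ columns. Set

$$\tilde G_{t,n}=C_{t,n}G_{t,n}/\operatorname{tr}(G_{t,n}V_tV_t^H),$$

with $\tilde G_{t,n}=0$ for zero loads. Run one step of Algorithm 1 and send $w_t=v_t$. Here $\operatorname{tr}A_{t,n}=C_{t,n}\le1$, so (8) holds with $\Lambda=N$. Since $C_{t,n}-R_{t,n}\le z_{t,n}-z_{t-1,n}$, the claim follows from Lemma 4.

(b) We may assume $N\ge8$ and $P=1$. Let $n_0$ be the largest power of two with $2n_0\le N$, and let $(h_{n,i})$ be a Hadamard matrix of order $n_0$. The period is $T_0=\lfloor n_0/3\rfloor\ge N/24$.

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. For each row $n$, we create two nodes with unit loads and channel matrices

$$I\pm\frac1{\sqrt3}\sum_{i=1}^3h_{n,3(t-1)+i}\,\sigma_i,\qquad t=1,\dots,T_0.$$

Any remaining nodes are idle. These matrices are positive semidefinite and have rank one. The covariance matrix $I/2$ shows that the instance is admissible.

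Let $\mathcal E$ be the energy radiated in a period, and define $x_{3(t-1)+i}=w_t^H\sigma_iw_t$. Then $\|x\|^2=\sum_t\|w_t\|^4\ge\mathcal E^2/T_0$. The two nodes of row $n$ harvest

$$\mathcal E\pm\frac1{\sqrt3}\sum_ih_{n,i}x_i.$$

By orthogonality of the columns, the mean of $(\sum_ih_{n,i}x_i)^2$ over $n$ is $\|x\|^2$. Hence some node harvests at most $\mathcal E(1-1/\sqrt{3T_0})$. Under (5), its deficit is at least $\sqrt{T_0/3}-\sqrt{T_0}/48\gtrsim\sqrt N$. ∎
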